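\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Estimating the Intercept of Poisson and Negative Binomial Mixed Models with Symmetric Random Components}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how accurately the intercept of a mixed model for counts can be estimated when the density of the random components is unknown, but is symmetric around zero, unimodal and bounded, with bounded fourth moment. The link is logarithmic, and the number $q$ of clusters grows while the clusters follow finitely many fixed designs.

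For Poisson responses the minimax rate is, up to constant factors,
\[
(\log q)^{-1/4}\exp\bigl(-4\sqrt{\mu\log q}\,\bigr),
\]
where $\mu$ is the largest expected cluster total at a zero random component. For negative binomial responses with known size $\kappa$ there is a threshold. The rate is $q^{-1/2}$ if some response has a median conditional mean above $\kappa/2$. If all these medians are below $\kappa/2$, the rate is $q^{-\alpha+o(1)}$, where $\alpha<1/2$ is given by a harmonic measure in a rectangle. The estimators come from explicit inference functions. The lower bounds hold locally, for instance around Gaussian random components.
\end{abstract}

\tableofcontents

\section{Introduction}

In a generalised linear mixed model (GLMM), a constant can be moved between the intercept and the random components without changing the distribution of the responses. The intercept therefore has a meaning only after the random components have been centred. With a known shape for their distribution this causes no difficulty; see Labouriau (2014) on identifiability. However, the intercept is known to be sensitive to the shape chosen (Neuhaus et al., 1992; McCulloch and Neuhaus, 2011).

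Pelck and Labouriau (2021) extend GLMMs to random components with a density that is symmetric around zero, unimodal and has four moments. Their estimator of the fixed effects does not use the form of this density: they predict the random components and centre the predictions. Their asymptotic theory relies on large clusters, where these predictions are accurate. With many small clusters of counts the predictions are not accurate, and a cluster of zeros has no finite prediction at all.

This raises the question studied here. \emph{When the clusters stay small, how well does symmetry of the random components determine the intercept?} If the random components were observed, this would be the classical symmetric location problem, in which ignorance of the density costs nothing asymptotically (Stein, 1956; Stone, 1975).

We answer the question for Poisson and negative binomial responses with logarithmic link, finitely many cluster designs and a bounded density. In the Poisson model the optimal error decreases more slowly than any power of the number of clusters, and faster than any power of its logarithm. We find its exact order. In the negative binomial model with known size, the usual rate is recovered when some median conditional mean exceeds half the size parameter. Below that threshold we find the optimal exponent.

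Earlier work addresses different parameters. Within-cluster slopes can often be estimated by eliminating the random components (Hausman et al., 1984; Bonhomme, 2012; Bonhomme et al., 2026), but this eliminates the intercept as well. Ishwaran (1999) shows that the usual rate fails for structural parameters in several semiparametric mixtures. Logarithmic rates are known for a Poisson mixing distribution (Miao et al., 2021), and Ali (2026) obtains a sharp exponent for a latent proportion in bivariate Poisson mixtures. Closest in method are Polyanskiy and Wu (2021), who extend the theory of Donoho and Liu (1991). They combine convex duality with complex analysis to locate thresholds between parametric and slower rates for linear functionals of a mixing distribution. Our negative binomial lower bound follows this strategy. We know of no earlier rate, upper or lower, for a centre of symmetry observed through counts.

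Section~\ref{sec:main} defines the models and gives the two main theorems. Section~\ref{sec:multi} transfers them to multivariate GLMMs, and Section~\ref{sec:disc} discusses their scope. The technical proofs are in the Appendix.

\section{One Dimensional Models with Symmetric Random Components}\label{sec:main}

\subsection{Basic Setup}

There are $q$ clusters, with independent random components $B_1,\dots,B_q$ having a common density $\varphi$. Given these, the responses are independent. A response in cluster $j$ with explanatory vector $x\in\R^k$ has conditional mean
\[
\Lambda=\exp(x^T\beta+B_j).
\]
The first entry of $x$ is one, so $\beta_1$ is the intercept. The conditional distribution is either Poisson or negative binomial with known size $\kappa>0$. In the second case the conditional variance is $\Lambda+\Lambda^2/\kappa$, and the probabilities are
\begin{equation}\label{eq:nb}
N_y\,t^y(1-t)^\kappa,\qquad N_y=\frac{\Gamma(y+\kappa)}{\Gamma(\kappa)\,y!},\quad t=\frac{z}{1+z},\quad z=\frac\Lambda\kappa .
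\end{equation}
The \emph{design} of a cluster is the finite list of its explanatory vectors. We assume the following throughout.
\begin{itemize}
\item[(i)] The designs belong to a fixed finite set, and each is used in at least a fixed positive fraction of the clusters. The explanatory vectors that occur span $\R^k$.
\item[(ii)] The vector $\beta$ lies in a known compact set $\Theta\subset\R^k$ with non-empty interior.
\item[(iii)] The density $\varphi$ lies in the class $\Phi_K$ of even densities that are non-increasing on $(0,\infty)$ and satisfy $\sup\varphi\le K$ and $\int b^4\varphi(b)\,db\le K$.
\end{itemize}
Clusters with a single response are allowed. We call $\varphi\in\Phi_K$ \emph{regular} if both bounds in (iii) are strict, $\varphi$ is continuously differentiable, and for some $c_1,C_1>0$
\[
-\varphi'(b)\ge c_1b\,e^{-C_1b^2}\qquad\text{for all } b>0 .
\]
Gaussian densities, logistic densities and $t$-densities with more than four degrees of freedom are regular when $K$ is large enough.

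Let $P_{\beta,\varphi}$ be the distribution of all the responses, and let $e_1=(1,0,\dots,0)^T$. Every $O_P$ statement is uniform over $\Theta\times\Phi_K$, or over the subset under discussion.

\begin{definition}
A rate $\delta_q(\beta)$ is \emph{attainable} if some estimator satisfies $(\hat\beta_1-\beta_1)/\delta_q(\beta)=O_P(1)$. It is a \emph{lower bound at} $(\beta,\varphi)$ if there are $c>0$ and $\varphi_q\in\Phi_K$, converging uniformly to $\varphi$, such that the total variation distance between $P_{\beta,\varphi}$ and $P_{\beta+c\delta_q(\beta)e_1,\varphi_q}$ tends to zero.
\end{definition}

In the second case, every estimator errs by at least $c\delta_q(\beta)/2$ with probability at least $1/2-o(1)$ under one of the two distributions. This remains true if the slopes are known.

\subsection{Inference Functions and Symmetry}\label{sec:idea}

The slopes $\beta_2,\dots,\beta_k$ can be estimated at the rate $q^{-1/2}$ by an elementary argument (Lemma~\ref{lem:slopes}). The problem is therefore to estimate $\mu$ from counts with conditional mean $\Lambda=\mu e^B$. Symmetry says that $\Lambda$ and $\mu^2/\Lambda$ have the same distribution. Thus $h(Y)-1/2$ is an unbiased inference function whenever $H(\Lambda)=\E[h(Y)\mid\Lambda]$ satisfies
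\begin{equation}\label{eq:reflect}
H(\Lambda)+H(\mu^2/\Lambda)=1 .
\end{equation}
The simplest non-constant solution is $\mu/(\mu+\Lambda)$, which has a pole at $-\mu$.

For Poisson counts $H$ is an entire function. Equation~\eqref{eq:reflect} then makes it bounded, and hence constant. For negative binomial counts $H$ need only be holomorphic where $|t|<1$, that is, in the half-plane $\re\Lambda>-\kappa/2$. The pole at $-\mu$ lies outside the closure of this half-plane exactly when $\mu>\kappa/2$. Below this value, and in the Poisson model, we use approximate solutions of \eqref{eq:reflect} and show that they give the optimal rates.

\subsection{The Poisson Model}

Let $\mu(\beta)$ be the maximum over the designs of $\sum_i\exp(x_i^T\beta)$, the sum running over the responses of one cluster.

\begin{theorem}\label{thm:pois}
For Poisson responses, under (i)--(iii), the rate
\[
\delta_q(\beta)=(\log q)^{-1/4}\exp\bigl\{-4\sqrt{\mu(\beta)\log q}\,\bigr\}
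\]
is attainable. It is a lower bound at every $(\beta,\varphi)$ with $\beta$ in the interior of $\Theta$ and $\varphi$ regular.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:pu} for the first assertion and Appendix~\ref{app:pl} for the second.
\end{proof}

We describe the inference function. Write $I_n$ for the modified Bessel functions. For $A,a>0$, let $Q_{A,a}$ be the probability measure on $[0,A]$ with
\[
Q_{A,a}([\omega,A])=\frac{I_0\bigl(2a\sqrt{A(A-\omega)}\bigr)}{I_0(2aA)},
\]
and put $G_{A,a}(w)=\int\cos(\omega w)\,Q_{A,a}(d\omega)$. Both halves of the theorem rest on the following identity, proved in Lemma~\ref{lem:id}:
\begin{equation}\label{eq:id}
G_{A,a}(w)+G_{A,a}(a^2/w)=1+\frac{\cos\{A(w-a^2/w)\}}{I_0(2aA)} .
\end{equation}
With $w=\sqrt\Lambda$ and $a=\sqrt\mu$, this is \eqref{eq:reflect} with an exponentially small error. The Poisson factorial moments show that
\[
c_\omega(y)=\sum_{n=0}^y\frac{(-\omega^2)^n\,y!}{(2n)!\,(y-n)!}
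\]
satisfies $\E[c_\omega(Y)\mid\Lambda]=\cos(\omega\sqrt\Lambda)$. We apply the inference function
\begin{equation}\label{eq:inf}
\int c_\omega(Y)\,Q_{A,a}(d\omega)-\tfrac12
\end{equation}
to the cluster totals $Y$, with $A$ close to $2\sqrt{\log q}$.

\subsection{The Negative Binomial Model}

Let $r(\beta)=\max_x\exp(x^T\beta)/\kappa$, where the maximum is over the explanatory vectors that occur. Put $\alpha(r)=1/2$ for $r\ge1/2$. For $0<r<1/2$, put
\begin{equation}\label{eq:alpha}
\alpha(r)=\frac2\pi\sum_{j=0}^\infty\frac{(-1)^j}{(2j+1)\cosh\{(j+\frac12)\ell\}},
\qquad \cosh\ell=\frac1{2r}.
\end{equation}
The function $\alpha$ is continuous, and it increases strictly from $0$ to $1/2$ on $(0,1/2)$. Some values follow.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$r$ & 0.01 & 0.05 & 0.10 & 0.25 & 0.40\\
$\alpha(r)$ & 0.126 & 0.267 & 0.355 & 0.470 & 0.499\\
\bottomrule
\end{tabular}
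\end{center}

\begin{theorem}\label{thm:nb}
For negative binomial responses with known size, under (i)--(iii), the following hold for every $\eta>0$.
\begin{itemize}
\item[(a)] If $r(\beta)>1/2$ throughout $\Theta$, then $q^{-1/2}$ is attainable.
\item[(b)] The rate $q^{-\alpha(r(\beta))+\eta}$ is attainable.
\item[(c)] The rate $q^{-\alpha(r(\beta))-\eta}$ is a lower bound at every $(\beta,\varphi)$ with $\beta$ in the interior of $\Theta$ and $\varphi$ regular. So is every rate that is $o(q^{-1/2})$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nu} for (a) and (b), and Appendix~\ref{app:nl} for (c).
\end{proof}

The two models depend on the design in different ways. The Poisson rate is governed by the cluster total, so it improves when the responses within a cluster are replicated. The negative binomial exponent is governed by the largest single mean, and no fixed amount of replication changes it.

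\section{Multivariate Models}\label{sec:multi}

In the multivariate GLMMs of Pelck and Labouriau (2021), each cluster has a vector of $d$ random components, one for each type of response. These vectors are independent and identically distributed. Each type has its own fixed effects, and the responses are conditionally independent. We take the joint density of the random components to be even and non-increasing along rays from the origin, with finite fourth moments.

\begin{corollary}
Suppose that the first marginal model is one of those in Section~\ref{sec:main} and satisfies (i)--(iii). The other marginal models may use any dispersion models and links. Then the attainable rates of Theorems~\ref{thm:pois} and~\ref{thm:nb} remain attainable for the first intercept. The lower bounds hold, under the same conditions on the first margin, at every distribution under which the first random component is independent of the others.
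\end{corollary}
\begin{proof}
The estimators use only the first type of response. For the lower bounds, replace the first factor $\varphi$ of the product density by $\varphi_q$. The product remains even and non-increasing along rays. The other responses are independent of the first type and keep their distribution, so the total variation distance is unchanged.
\end{proof}

Further responses, even Gaussian ones, therefore do not improve the worst-case rates.

\section{Discussion}\label{sec:disc}

Symmetry gives much more than the weaker centring $\E B=0$. To see this, take a regular $\varphi$, and put $T=2\log q$ and $\eps=cT^{-4}$ with $c$ small. The densities
\[
(1-\eps)\varphi+\tfrac{\eps}{2T}1_{[-2T,0]}
\quad\text{and}\quad
(1-\eps)\varphi+\tfrac{\eps}{2T}1_{[-T,0]}+\tfrac{\eps}{4T}1_{[-3T,-T)}
\]
are unimodal and obey the two bounds in (iii), also after centring. They agree on $[-T,\infty)$. A cluster with $B<-T$ has a non-zero response with probability $O(q^{-2})$, so the two models are asymptotically indistinguishable. Their means differ by $\eps T/4$. Without symmetry, the intercept therefore cannot be estimated faster than $(\log q)^{-3}$ in either model.

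The loss that remains under symmetry comes from the response distribution. In a Gaussian model with identity link, or a Gamma model with logarithmic link and known dispersion, averaging $Y$ or $\log Y$ gives the rate $q^{-1/2}$. For counts, the loss is mainly a concern when the data are sparse. The factor $\exp(-4\sqrt{\mu\log q})$ exceeds $q^{-1/2}$ only when $\log q>64\mu$, and $\alpha(r)$ is very close to $1/2$ just below the threshold.

Our results assume finitely many designs and a known $\kappa$. For $r\le1/2$ we determine the negative binomial exponent, but not the remaining factor $q^{o(1)}$. We also leave open whether a stronger multivariate assumption, such as an elliptical distribution, allows one type of response to improve the rate for another.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt
Abramowitz, M. and Stegun, I.\,A. (1964). \emph{Handbook of Mathematical Functions}. National Bureau of Standards.

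Aizenberg, L. (1993). \emph{Carleman's Formulas in Complex Analysis}. Kluwer.

Ali, E. (2026). Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047.

Bonhomme, S. (2012). Functional differencing. \emph{Econometrica} 80, 1337--1385.

Bonhomme, S., Jochmans, K. and Weidner, M. (2026). Orthogonal moments in likelihood models. arXiv:2609.31561.

Donoho, D.\,L. and Liu, R.\,C. (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 633--667.

Hausman, J., Hall, B.\,H. and Griliches, Z. (1984). Econometric models for count data with an application to the patents--R\&D relationship. \emph{Econometrica} 52, 909--938.

Ishwaran, H. (1999). Information in semiparametric mixtures of exponential families. \emph{Ann. Statist.} 27, 159--177.

Labouriau, R. (2014). A note on the identifiability of generalized linear mixed models. arXiv:1405.0673.

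McCulloch, C.\,E. and Neuhaus, J.\,M. (2011). Misspecifying the shape of a random effects distribution: why getting it wrong may not matter. \emph{Statist. Sci.} 26, 388--402.

Miao, Z., Kong, W., Vinayak, R.\,K., Sun, W. and Han, F. (2021). Fisher--Pitman permutation tests based on nonparametric Poisson mixtures with application to single cell genomics. arXiv:2106.03022.

Neuhaus, J.\,M., Hauck, W.\,W. and Kalbfleisch, J.\,D. (1992). The effects of mixture distribution misspecification when fitting mixed-effects logistic models. \emph{Biometrika} 79, 755--762.

Orlitsky, A., Suresh, A.\,T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA} 113, 13283--13288.

Pelck, J.\,S. and Labouriau, R. (2021). Conditional inference for multivariate generalised linear mixed models. arXiv:2107.11765.

Polyanskiy, Y. and Wu, Y. (2021). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

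Ransford, T. (1995). \emph{Potential Theory in the Complex Plane}. Cambridge University Press.

Stein, C. (1956). Efficient nonparametric testing and estimation. \emph{Proc. Third Berkeley Symp.} 1, 187--195.

Stone, C.\,J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 267--284.

Watson, G.\,N. (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed. Cambridge University Press.
\par\endgroup

\appendix
\section{Appendix}

Below, $c$ and $C$ are positive constants that do not depend on $q$ and may change from line to line. We often use that $\Phi_K$ is tight, which follows from the bound on the fourth moment.

\subsection{Some Key Lemmas}

\begin{lemma}\label{lem:root}
Let $\Psi$ be a continuous random function on a compact interval $I$. Suppose that $M=\E\Psi$ is continuously differentiable with $|M'|\ge c$, and let $\hat t$ be the smallest minimiser of $|\Psi|$. Then, for every $t_0\in I$,
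\[
c\,|\hat t-t_0|\le2|M(t_0)|+2\sup_I|\Psi-M| .
\]
If $\Psi$ is an average of $n$ independent terms which, with their derivatives, are bounded by $R$, then $\E\sup_I|\Psi-M|\le(1+|I|)Rn^{-1/2}$.
\end{lemma}
\begin{proof}
We have $c|\hat t-t_0|\le|M(\hat t)|+|M(t_0)|$, and $|M(\hat t)|\le|M(t_0)|+2\sup|\Psi-M|$ because $|\Psi(\hat t)|\le|\Psi(t_0)|$. For the last claim, bound the supremum by the value at an endpoint plus $\int_I|\Psi'-M'|$.
\end{proof}

\begin{lemma}\label{lem:hs}
Let $Y$ have the distribution \eqref{eq:nb}. For complex $s$ with $|1-s|<1$, put
\[
h_s(y)=\sum_{i=0}^y(1-s)^i\,\frac{N_{y-i}-N_{y-i-1}}{N_y},\qquad N_{-1}=0 .
\]
Then $\E h_s(Y)=1/(1+sz)$, and $|h_s(y)|+|\partial_sh_s(y)|\le C(1-|1-s|)^{-3}$ for all $y$.
\end{lemma}
\begin{proof}
We have $\sum_yN_yh_s(y)t^y=(1-t)^{1-\kappa}/\{1-(1-s)t\}$, which gives the expectation. Since $N_y\asymp(y+1)^{\kappa-1}$, the coefficient of $(1-s)^i$ is at most $C(1+i)$ in absolute value, which gives the bounds.
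\end{proof}

\begin{lemma}\label{lem:slopes}
In both models, $\beta_2,\dots,\beta_k$ can be estimated with error $O_P(q^{-1/2})$.
\end{lemma}
\begin{proof}
In the Poisson model use $h_s(y)=(1-s)^y$. For $0<s\le1$, a response with explanatory vector $x$ has $\E h_s(Y)=\psi(se^{x^T\beta})$, where $\psi(t)$ is $\E\exp(-te^B)$ or $\E(1+te^B/\kappa)^{-1}$. By tightness, $-\psi'\ge c$ on each compact subset of $(0,\infty)$.

Fix two explanatory vectors $x$ and $\tilde x$. Choose $s_0\in(0,1]$ so that $s_0e^{(x-\tilde x)^T\beta}$ lies in a compact interval $I\subset(0,1]$ for all $\beta\in\Theta$. Let $\Psi(s)$ be the average of $h_s$ over responses at $\tilde x$, minus the average of $h_{s_0}$ over responses at $x$. In each average, use one response from every cluster that has one. The mean of $\Psi$ vanishes at $s_0e^{(x-\tilde x)^T\beta}$, so Lemma~\ref{lem:root} estimates $(x-\tilde x)^T\beta$ with error $O_P(q^{-1/2})$. By (i), these differences span $\{0\}\times\R^{k-1}$.
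\end{proof}

The lower bounds start from a common construction. Fix a smooth, odd, non-decreasing function $\sigma$ that equals one on $[1,\infty)$. For regular $\varphi$ and $0<\delta\le1$, put
\[
\varphi^\delta(b)=\varphi\{b+\delta\sigma(b)\},\qquad \rho_\delta(b)=\varphi(b+\delta)-\varphi^\delta(b).
\]
The responses have the same distribution under $(\beta,\varphi)$ and under $(\beta+\delta e_1,\varphi(\cdot+\delta))$. We shall replace the asymmetric density $\varphi(\cdot+\delta)$ by $\varphi^\delta+\nu$, with $\nu$ even. The change made by this replacement is $\nu-\rho_\delta$.

\begin{lemma}\label{lem:shift}
The function $\varphi^\delta$ is even, is bounded above by $\varphi$, and tends uniformly to $\varphi$ as $\delta\to0$. The function $\rho_\delta$ vanishes on $[1,\infty)$, and $\|\rho_\delta\|_1\le4K\delta$. If $\nu$ is even, vanishes at infinity and satisfies
\begin{equation}\label{eq:mono}
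|\nu'(b)|\le c_1b\,e^{-C_1(b+1)^2}\qquad\text{for } b>0,
\end{equation}
then $\varphi^\delta+\nu$ is non-negative and non-increasing on $(0,\infty)$.
\end{lemma}
\begin{proof}
The bound on $\rho_\delta$ follows from $|\rho_\delta(b)|\le\int_{b-\delta}^{b+\delta}|\varphi'|$ and $\|\varphi'\|_1=2\varphi(0)$. By regularity, $-(\varphi^\delta)'(b)$ is at least the right side of \eqref{eq:mono}. The other claims are immediate.
\end{proof}

\subsection{Technical Proofs for the Poisson Model}

\subsubsection{Properties of the Inference Function}

Put $R=I_1/I_0=(\log I_0)'$. We use the standard facts $0\le R<1$ and $(xI_1)'=xI_0$, and, as $x\to\infty$, $x\{1-R(x)\}\to1/2$ and $I_0(x)\sim e^x/\sqrt{2\pi x}$ (Abramowitz and Stegun, 1964, Sections 9.6--9.7). They imply
\begin{equation}\label{eq:bessel}
e^{-(X-x)}\le I_0(x)/I_0(X)\le Ce^{-(X-x)/2}\qquad\text{for } 0\le x\le X .
\end{equation}
The measure $Q_{A,a}$ has an atom of mass $1/I_0(2aA)$ at $A$. On $(0,A)$ it has a density bounded by $a^2A$, as is seen by differentiating the series of $I_0$. Throughout, $a$ lies in a fixed compact subset of $(0,\infty)$.

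\begin{lemma}\label{lem:id}
Identity \eqref{eq:id} holds for all $w>0$.
\end{lemma}
\begin{proof}
For $n\ge1$, expanding $I_0$ and using the beta integral gives
\begin{align*}
I_0(2aA)\int\omega^n\,Q_{A,a}(d\omega)
&=\sum_{j\ge0}\frac{(a^2A)^j}{j!^2}\int_0^An\omega^{n-1}(A-\omega)^jd\omega\\
&=n!\,a^{-n}I_n(2aA).
\end{align*}
Hence
\begin{equation}\label{eq:series}
G_{A,a}(w)=\sum_{n\ge0}(-1)^n\Bigl(\frac wa\Bigr)^{2n}\frac{I_{2n}(2aA)}{I_0(2aA)} .
\end{equation}
Now take the even part of $\exp\{aA(t+1/t)\}=\sum_{n\in\mathbb Z}I_{|n|}(2aA)t^n$ at $t=iw/a$.
\end{proof}

The series \eqref{eq:series} is a Lommel function of two variables, and \eqref{eq:id} is a form of the classical reflection formula for these functions (Watson, 1944, Section 16.5). It is also a damped version of the geometric series of $a^2/(a^2+w^2)$. Damped alternating series are used in a similar way by Orlitsky et al.\ (2016).

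\begin{lemma}\label{lem:deriv}
As $A\to\infty$, the derivative $\partial_aG_{A,a}(w)$ is bounded uniformly in $a$ and $w>0$. It converges to $2aw^2/(a^2+w^2)^2$, uniformly in $a$ and for bounded $w$.
\end{lemma}
\begin{proof}
Substitute $\omega=t-t^2/(4A)$, and put $X=2aA$ and $x=X-at$. Then
\[
G_{A,a}(w)=\int_0^{2A}\cos\Bigl\{\Bigl(t-\frac{t^2}{4A}\Bigr)w\Bigr\}\frac{aI_1(x)}{I_0(X)}\,dt+\frac{\cos(Aw)}{I_0(X)} .
\]
The $a$-derivative of the last term tends uniformly to zero. Moreover,
\[
\partial_a\frac{aI_1(x)}{I_0(X)}=\frac{I_0(x)}{I_0(X)}\Bigl[x\{1-R(x)\}-atR(x)+R(x)X\{1-R(X)\}\Bigr].
\]
By \eqref{eq:bessel} this is bounded in absolute value by $C(1+t)e^{-at/2}$. It converges to $(1-at)e^{-at}=\partial_a(ae^{-at})$. The claim follows from dominated convergence and $\int_0^\infty ae^{-at}\cos(tw)\,dt=a^2/(a^2+w^2)$.
\end{proof}

\begin{lemma}\label{lem:hermite}
Let $\pi_y(w)=e^{-w^2}w^{2y}/y!$ and $\hat\pi_y(\omega)=\int_\R\pi_y(w)\cos(\omega w)\,dw$. For all integers $y\ge0$ and all $\omega\ge0$,
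\[
|c_\omega(y)|\le C(1+\omega)^{1/2}e^{\omega^2/8},\qquad|\hat\pi_y(\omega)|\le2e^{-\omega^2/8}.
\]
\end{lemma}
\begin{proof}
In terms of Hermite polynomials, $c_\omega(y)=\mathsf H_{2y}(\omega/2)/\mathsf H_{2y}(0)$. Cram\'er's inequality states that $|\mathsf H_n(x)|\le1.09\,(2^nn!)^{1/2}e^{x^2/2}$ (Abramowitz and Stegun, 1964, 22.14.17). With $\gamma_y=4^{-y}\binom{2y}y\asymp(y+1)^{-1/2}$, it gives
\begin{equation}\label{eq:cramer}
|c_\omega(y)|\le1.09\,\gamma_y^{-1/2}e^{\omega^2/8}.
\end{equation}
Rodrigues' formula gives $\hat\pi_y(\omega)=\sqrt\pi\,\gamma_yc_\omega(y)e^{-\omega^2/4}$, and the second bound follows because $\gamma_y\le1$.

Put $x=\omega/2$. If $4y+1<2x^2$, the first bound follows from \eqref{eq:cramer}. Otherwise we use Sonin's argument. The function $f(x)=e^{-x^2/2}c_{2x}(y)$ solves $f''+(4y+1-x^2)f=0$, with $f(0)=1$ and $f'(0)=0$. Thus $f'^2+(4y+1-x^2)f^2$ has derivative $-2xf^2\le0$, and $f(x)^2\le2$ when $2x^2\le4y+1$.
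\end{proof}

\subsubsection{Proof of the Upper Bound in Theorem \ref{thm:pois}}\label{app:pu}

Fix a design. Its cluster totals are conditionally Poisson with mean $a_0^2e^B$, where $a_0^2=\sum_i\exp(x_i^T\beta)$ and $a_0$ lies in a known interval $[a_-,a_+]\subset(0,\infty)$. Take
\[
A=2\sqrt{\log q}-8a_+-2,
\]
and let $\Psi(a)$ be the average of \eqref{eq:inf} over these clusters. Its mean is $M(a)=\E G_{A,a}(a_0e^{B/2})-1/2$. By Lemma~\ref{lem:deriv} and tightness, $M'\ge c$ on $[a_-,a_+]$ for large $q$, uniformly in the parameters.

Put $V=2a_0\sinh(B/2)$. Its density is even, non-increasing on $(0,\infty)$ and at most $K/a_0$. The second mean value theorem gives $|\E\cos(AV)|\le2K/(a_0A)$. By symmetry of $B$ and \eqref{eq:id},
\[
|M(a_0)|=\frac{|\E\cos(AV)|}{2I_0(2a_0A)}\le C(\log q)^{-1/4}e^{-4a_0\sqrt{\log q}}.
\]
Let $Z(\omega)$ be the centred average of $c_\omega(Y)$. The bounds on $Q_{A,a}$ give
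\[
\sup_a|\Psi-M|\le|Z(A)|+a_+^2A\int_0^A|Z(\omega)|\,d\omega .
\]
By Lemma~\ref{lem:hermite}, the expectation of the right side is at most
\[
CA^3q^{-1/2}e^{A^2/8}\le CA^3e^{-(4a_++1)\sqrt{\log q}}.
\]
Lemma~\ref{lem:root} therefore estimates $a_0$ with error $O_P\{(\log q)^{-1/4}e^{-4a_0\sqrt{\log q}}\}$.

Do this for each of the finitely many designs. Their ordering by $a_0$ depends only on the slopes, so Lemma~\ref{lem:slopes} selects a design with $a_0=\sqrt{\mu(\beta)}-O_P(q^{-1/2})$. For that design, solve $\hat a^2=\sum_i\exp(x_i^T\hat\beta)$ for $\hat\beta_1$, using the estimated slopes. The error is $O_P\{\delta_q(\beta)\}$. \qed

\subsubsection{Proof of the Lower Bound in Theorem \ref{thm:pois}}\label{app:pl}

We first show that an even perturbation can match all the low frequencies of the distribution of $\sqrt\Lambda$.

\begin{lemma}\label{lem:match}
Let $A\ge1$ and $\eps=\delta I_0(2aA)$. There is a smooth even function $\nu$ such that
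\[
d(\omega):=\int\cos(\omega ae^{b/2})\{\nu(b)-\rho_\delta(b)\}\,db=0\qquad\text{for }0\le\omega\le A,
\]
and, for $b>0$,
\[
|\nu(b)|\le C\eps\exp(-ce^{b/4}),\qquad|\nu'(b)|\le C\eps A\,b\exp(-ce^{b/4}).
\]
The constants do not depend on $A$ or $\delta$.
\end{lemma}
\begin{proof}
Write $w=ae^{b/2}$ and $v=w-a^2/w=2a\sinh(b/2)$. Put $L_\omega(w)=I_0(2a\omega)\{2G_{\omega,a}(w)-1\}$. By \eqref{eq:id}, every even integrable $\nu$ satisfies
\begin{equation}\label{eq:even}
\int L_\omega(w)\nu(b)\,db=\int\cos(\omega v)\nu(b)\,db .
\end{equation}
The definition of $Q_{\omega,a}$ gives
\begin{equation}\label{eq:L}
L_\omega(w)=2\cos(\omega w)+2\int_0^1\cos\{\omega w(1-t)\}\,\partial_tI_0(2a\omega\sqrt t)\,dt-I_0(2a\omega).
\end{equation}
This is an even entire function of $\omega$. Since the series of $I_0$ has non-negative coefficients, $|L_\omega(w)|\le3I_0(2a|\omega|)e^{w|\im\omega|}$.

Let $m(\omega)=\int L_\omega(w)\rho_\delta(b)\,db$. On the support of $\rho_\delta$ we have $w\le ae^{1/2}$. Cauchy's estimates on circles of radius one, with \eqref{eq:bessel}, give
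\[
|m^{(j)}(\omega)|\le Cj!\,\eps\,e^{-a(A-|\omega|)}\qquad\text{for real }|\omega|\le A+1,\ j\ge0 .
\]
Take a non-increasing cutoff $\chi$ that equals one on $(-\infty,0]$, vanishes on $[1,\infty)$ and satisfies $|\chi^{(j)}|\le C^{j+1}j!^2$. For example, $-\chi'(t)$ may be proportional to $\exp[-1/\{t(1-t)\}]$ on $(0,1)$. Put
\[
n(\omega)=m(\omega)\chi(|\omega|-A)+\gamma\chi'(|\omega|-A),
\]
where $\gamma$ is chosen so that $\int_0^\infty\omega^2n(\omega)\,d\omega=0$. Then $|\gamma|\le C\eps$. Define
\[
f(v)=\frac1\pi\int_0^\infty n(\omega)\cos(\omega v)\,d\omega,\qquad\nu(b)=f\{v(b)\}\,v'(b).
\]

We bound $\nu$ first. The $j$th derivatives of $An(\omega)$ and of $\omega n(\omega)$ have $L^1$ norm at most $C^{j+1}j!^2\eps A$. Integrating by parts $j$ times, with $j$ the integer part of a small multiple of $\sqrt{|v|}$, we obtain
\[
A|f(v)|+|f'(v)|\le C\eps A\,e^{-c\sqrt{|v|}} .
\]
By the choice of $\gamma$,
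\[
f'(v)=-\frac1\pi\int_0^\infty\omega^2n(\omega)\Bigl\{\frac{\sin\omega v}\omega-\frac{\sin Av}A\Bigr\}d\omega .
\]
The expression in braces is at most $2|v||A-\omega|/A$ in absolute value, so also $|f'(v)|\le C\eps A|v|$. The stated bounds follow from these estimates and $\nu'=f'(v)v'^2+f(v)v''$.

Finally, \eqref{eq:even} and Fourier inversion give $\int L_\omega(\nu-\rho_\delta)=n(\omega)-m(\omega)=0$ for $0\le\omega\le A$. At $\omega=0$ this says that $d(0)=0$. Equation~\eqref{eq:L} then gives
\[
|d(\omega)|\le a^2AI_0(2aA)\int_0^\omega|d(\omega')|\,d\omega'\qquad\text{for }0\le\omega\le A .
\]
By Gronwall's inequality, $d=0$ on $[0,A]$.
\end{proof}

Now take $A=2\sqrt{\log q}+1$, $\delta=c_0\delta_q(\beta)$ with $0<c_0\le1$, and $a^2=\mu(\beta)e^\delta$. Since $\delta A\to0$, we have $\eps A\le Cc_0$. For $c_0$ small enough, the function $\nu$ of Lemma~\ref{lem:match} satisfies \eqref{eq:mono}. Put $\varphi_q=\varphi^\delta+\nu$. It has total mass one because $d(0)=0$. Since $\eps\to0$, it converges uniformly to $\varphi$ and belongs to $\Phi_K$ for large $q$.

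Consider a design attaining $\mu(\beta)$. Let $p_y$ and $\tilde p_y$ be the probabilities of its total under $(\beta,\varphi)$ and $(\beta+\delta e_1,\varphi_q)$. Fourier inversion and Lemmas~\ref{lem:hermite} and~\ref{lem:match} give
\[
|\tilde p_y-p_y|=\Bigl|\frac1\pi\int_A^\infty\hat\pi_y(\omega)\,d(\omega)\,d\omega\Bigr|\le Ce^{-A^2/8}.
\]
Regularity implies $\varphi(b)\ge ce^{-Cb^2}$. Integrating over $\mu(\beta)e^b\in[y+1,y+2]$ gives $p_y\ge\exp\{-C\log^2(y+2)\}$. With $N=A^{12}$, the squared Hellinger distance is at most
\[
\sum_{y\le N}\frac{(\tilde p_y-p_y)^2}{p_y}+\sum_{y>N}|\tilde p_y-p_y| .
\]
The first sum is at most $\exp(-A^2/4+C\log^2A)$, which is $o(1/q)$ since $A^2/4\ge\log q+\sqrt{\log q}$. For large $q$, the second is at most
\[
\int_{a^2e^b>N/2}|\nu(b)|\,db+C\Pr\{\mathrm{Poisson}(N/2)>N\}\le Ce^{-cA^3}=o(1/q).
\]

The total for any other design is distributed as a binomial thinning of this total. Given its total, a cluster is multinomial. Neither step depends on the intercept or on $\varphi$, so the squared Hellinger distance is $o(1/q)$ for every cluster. Summing over the $q$ independent clusters completes the proof. \qed

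\subsection{Technical Proofs for the Negative Binomial Model}

\subsubsection{A Harmonic Measure}

For $\ell>0$, let $u_\ell(\lambda,\tau)$ be the bounded harmonic function on the rectangle $|\lambda|<\ell$, $0<\tau<2\pi$ that equals one on the sides $\lambda=\pm\ell$ and zero on the other two. Separation of variables gives
\[
u_\ell(\lambda,\tau)=\frac4\pi\sum_{n=1,3,5,\dots}\frac{\cosh(n\lambda/2)\sin(n\tau/2)}{n\cosh(n\ell/2)} .
\]
The central value $u_\ell(0,\pi)$ is continuous in $\ell$. By the maximum principle it decreases strictly from one to zero.

For $0<r<1/2$ and $\cosh\ell=1/(2r)$, put
\[
T(\xi)=\frac{\xi+e^{-\ell}}{1+e^{-\ell}\xi},\qquad
D=\Bigl\{\xi\ne0:\ \re\xi>-\frac1{2r},\ \re\frac1\xi>-\frac1{2r}\Bigr\}.
\]

\begin{lemma}\label{lem:harm}
The map $\log T$ sends $D\setminus(0,\infty)$ conformally onto the rectangle, and the unit circle without the point $1$ onto the segment $\lambda=0$. On this segment $u_\ell$ has its unique maximum at $\tau=\pi$. The function $u=u_\ell\circ\log T$ satisfies
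\[
u(-1)=2\alpha(r),\qquad u(\bar\xi)=u(1/\xi)=u(\xi),
\]
and $u(\xi)\le|\arg\xi|$ when $\re\xi>0$.
\end{lemma}
\begin{proof}
We have $|T(\xi)|<e^\ell$ exactly when $\re\xi>-\cosh\ell$, and $T(1/\xi)=1/T(\xi)$. So $T$ maps $D$ onto the annulus $e^{-\ell}<|T|<e^\ell$. It maps $(0,\infty)$ onto $(e^{-\ell},e^\ell)$, preserves the unit circle and fixes $\pm1$. This proves the mapping statements and the displayed equalities.

For $0<\tau_0<\pi$, the harmonic function $u_\ell(\lambda,2\tau_0-\tau)-u_\ell(\lambda,\tau)$ on $0<\tau<\tau_0$ vanishes on three sides and is positive on the fourth. It is therefore positive, so $u_\ell(0,\tau)$ increases strictly on $(0,\pi)$. By symmetry it decreases on $(\pi,2\pi)$. Finally, $D$ contains the right half-plane, and the maximum principle in each of its two quadrants gives $u\le(2/\pi)|\arg\xi|$.
\end{proof}

\subsubsection{Proof of the Upper Bounds in Theorem \ref{thm:nb}}\label{app:nu}

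Fix an explanatory vector $x$, and use one response at $x$ from each cluster that has one. In \eqref{eq:nb} we then have $z=r_xe^B$, with $r_x=e^{x^T\beta}/\kappa$. Lemma~\ref{lem:slopes} selects an $x$ with $r_x=r(\beta)-O_P(q^{-1/2})$, and it converts an estimator of $r_x$ into one of $\beta_1$. Since there are finitely many $x$, it suffices to estimate each $r_x$.

For (a), let $t$ range over a compact subinterval of $(1/2,\infty)$ that contains a neighbourhood of $r(\Theta)$. By Lemma~\ref{lem:hs}, the function $h_{1/t}(Y)-1/2$ and its $t$-derivative are bounded. Its mean is $\E\{t/(t+r_xe^B)\}-1/2$, which vanishes at $t=r_x$ by symmetry and has derivative at least $c$. Lemma~\ref{lem:root} proves (a).

For (b), fix $r_*\in(0,1/2)$, a compact interval $I\subset(r_*,\infty)$, and $0<\eta<\alpha(r_*)$. We first estimate $r_x\in I$ with error $O_P(q^{-\alpha(r_*)+\eta})$.

Apply Lemma~\ref{lem:harm} with $r=r_*$. Let $f$ be holomorphic on $D\setminus(0,\infty)$, with $\re f=u$ and $f(-1)$ real. Since $u(1/\bar\xi)=u(\xi)$, the function $f$ is real on the unit circle. By reflection it extends across the line $\mathcal C=\{\re\zeta=-1/(2r_*)\}$, which we orient downwards. For $\xi>0$ put
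\[
W(\zeta)=q^{f(\zeta)/2}\Bigl\{\frac{-4\zeta}{(1-\zeta)^2}\Bigr\}^7,\qquad
J(\xi)=\frac1{2\pi i}\int_{\mathcal C}\frac{W(\zeta)}{\zeta-\xi}\,d\zeta .
\]
Weights of this kind are classical in analytic continuation; see Aizenberg (1993) for the method of Carleman, Goluzin and Krylov.

Deform $\mathcal C$ into the ray $\arg\zeta=\eta$ from infinity to the unit circle, the arc of the circle through $-1$, and the ray $\arg\zeta=-\eta$ back to infinity. The region swept out lies in $D\setminus(0,\infty)$, and $W=O(|\zeta|^{-7})$ at infinity there. On the rays,
\[
|W(\zeta)|\le Cq^{\eta/2}|\zeta|^{-7},\qquad|\zeta-\xi|\ge\max(|\zeta|,\xi)\sin\eta .
\]
The rays therefore contribute $O(q^{\eta/2})$ to $J(\xi)$ and to $\xi J'(\xi)$, uniformly in $\xi>0$.

On the arc, $W(e^{i\theta})=q^{u(e^{i\theta})/2}\sin^{-14}(\theta/2)$ is positive and symmetric about $\theta=\pi$. Let $Z=(2\pi)^{-1}\int_\eta^{2\pi-\eta}W(e^{i\theta})\,d\theta$, and let $\Pi_q$ be the probability measure on $[\eta,2\pi-\eta]$ with density proportional to $W(e^{i\theta})$. By Lemma~\ref{lem:harm}, $\Pi_q$ converges weakly to the point mass at $\pi$, and $Z\ge q^{\alpha(r_*)-\eta/2}$ for large $q$. Hence $H=\re J/Z$ satisfies
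\[
H(\xi)=\int\frac{1-\xi\cos\theta}{1-2\xi\cos\theta+\xi^2}\,\Pi_q(d\theta)+O(q^{-\alpha(r_*)+\eta}),
\]
and the remainder obeys the same bound after $\xi\partial_\xi$ is applied. The values of the integrand at $\xi$ and $1/\xi$ sum to one. It follows that
\begin{equation}\label{eq:Hrefl}
H(\xi)+H(1/\xi)=1+O(q^{-\alpha(r_*)+\eta})\qquad\text{uniformly in }\xi>0 .
\end{equation}
It also follows that $\xi H'(\xi)\to-\xi/(1+\xi)^2$, boundedly and locally uniformly.

For $t\in I$, put $s(\zeta)=-1/(t\zeta)$ and
\[
h(y;t)=\re\frac1{2\pi iZ}\int_{\mathcal C}h_{s(\zeta)}(y)\,W(\zeta)\,\frac{d\zeta}\zeta .
\]
On $\mathcal C$ we have $1-|1-s|^2=(t/r_*-1)/|t\zeta|^2\ge c|\zeta|^{-2}$ and $|W|\le Cq^{1/2}|\zeta|^{-7}$. Lemma~\ref{lem:hs} gives
\[
|h(y;t)|+|\partial_th(y;t)|\le Cq^{1/2}/Z,\qquad\E[h(Y;t)\mid B]=H(r_xe^B/t).
\]
Let $\Psi(t)$ be the average of $h(Y;t)-1/2$, and let $M=\E\Psi$. Then $\E\sup_I|\Psi-M|\le C/Z$. By tightness, $M'\ge c$ for large $q$. By symmetry and \eqref{eq:Hrefl}, $|M(r_x)|\le Cq^{-\alpha(r_*)+\eta}$. Lemma~\ref{lem:root} gives the claimed error.

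It remains to choose $r_*$ from the data. A value below all possible $r_x$ gives a uniformly consistent pilot estimator $\tilde r$. Take the grid of positive multiples of a small $\eps$ in $(0,1/2)$. Let $r_*$ be the largest grid point not exceeding $\tilde r-2\eps$, and let $I$ run from $r_*+\eps$ to an upper bound for $r_x$. With probability tending uniformly to one, $r_x\in I$ and $r_*\ge\min(r_x,1/2)-4\eps$. There are finitely many grid points, $\alpha$ is uniformly continuous, and $\eps$ and $\eta$ are arbitrarily small. This proves (b). \qed

\subsubsection{Proof of the Lower Bounds in Theorem \ref{thm:nb}}\label{app:nl}

Given $B$, one response has Fisher information $\kappa\Lambda/(\kappa+\Lambda)\le\kappa$ for the intercept. With $\varphi$ unchanged, a shift by $\delta$ thus gives a squared Hellinger distance $O(q\delta^2)$ for the whole sample. This settles rates that are $o(q^{-1/2})$, and so also the case $r(\beta)\ge1/2$.

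Suppose that $r=r(\beta)<1/2$. Write $\alpha=\alpha(r)$ and $\delta=q^{-\alpha-\eta}$. Concatenate all the designs into one, with vectors $x_1,\dots,x_m$. Every actual cluster is obtained from such a cluster by deleting responses, so it suffices to treat this design. Let $p(y)$, $y\in\{0,1,\dots\}^m$, be its probability function under $(\beta,\varphi)$, and let $\|\cdot\|$ be the norm of the real space $L^2(p)$. Put
\[
g(y\mid\xi)=\prod_{i=1}^mN_{y_i}t_i^{y_i}(1-t_i)^\kappa,\qquad t_i=\frac{z_i}{1+z_i},\quad z_i=r_{x_i}e^\delta\xi .
\]
For $h\in L^2(p)$, define
\[
H(\xi)=\sum_yh(y)g(y\mid\xi),\qquad F(\xi)=H(\xi)+H(1/\xi).
\]

\emph{Step 1: holomorphic extension.} On a compact subset of $\{\re\xi>-1/(2r)\}$, all $|t_i|$ are at most some $t_0<1$ for large $q$. Restrict $B$ to a bounded interval on which every ratio $r_{x_i}e^B/(1+r_{x_i}e^B)$ exceeds $t_0$. Since $\varphi>0$, this gives $p(y)\ge c\prod_iN_{y_i}t_0^{y_i}$. Hence $\sum_y|g(y\mid\xi)|^2/p(y)\le C$, with uniform convergence. So $|H|\le C\|h\|$ on the compact set, and $H$ is holomorphic in its interior.

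\emph{Step 2: recovering $H$ from real values of $F$.} Fix $\vartheta_0\in(2\alpha,1)$. Choose $\ell'<\ell$ so close to $\ell$ that $u_{\ell'}(0,\pi)<\vartheta_0$. The compact set $D'=\{e^{-\ell'}\le|T|\le e^{\ell'}\}\subset D$ meets $(0,\infty)$ in $\{e^b:|b|\le b_0\}$, and we may assume $b_0\ge1$. Let $S=\max_{|b|\le b_0}|F(e^b)|$. By Step 1, $|F|\le C\|h\|$ on $D'$.

The two-constants theorem (Ransford, 1995, Section 4.3) states that a holomorphic function bounded by $M_1$, and by $M_0$ on a boundary set of harmonic measure $1-u$, is bounded by $M_0^{1-u}M_1^u$. Apply it in the rectangle of half-width $\ell'$. By Lemma~\ref{lem:harm} and continuity, $u_{\ell'}\circ\log T\le\vartheta_0$ on some circle $|\xi|=R_0$ with $R_0$ slightly larger than one. On that circle,
\[
|F|\le CS^{1-\vartheta_0}\|h\|^{\vartheta_0}.
\]
For $n\ge1$, the $n$th Laurent coefficient of $F$ is the $n$th Taylor coefficient of $H$, and the constant term of $F$ is $2H(0)$. Cauchy's estimates thus give the same bound, with a larger $C$, for $|H|$ on $[0,1]$. It extends to $[1,e]$ because $H(\xi)=F(\xi)-H(1/\xi)$. By Lemma~\ref{lem:shift},
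\begin{equation}\label{eq:two}
\Bigl|\int H(e^b)\rho_\delta(b)\,db\Bigr|\le C\delta\,S^{1-\vartheta_0}\|h\|^{\vartheta_0}.
\end{equation}

\emph{Step 3: passing to smooth perturbations.} Let $\mathcal N$ be the set of even $C^2$ functions $\nu$ supported in $|b|\le b_0+1$ with $|\nu''|\le1$. Put
\[
|h|_*=\sup_{\nu\in\mathcal N}\int H(e^b)\nu(b)\,db\le C\|h\| .
\]
Take a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,n-1$. Smooth $b\mapsto F(e^b)$ with this kernel at bandwidth $s\le1$. For $|b|\le b_0$ the error is $O(s^n\|h\|)$, by Step 1 and Cauchy's estimates. The smoothed value is the integral of $H(e^{\,\cdot})$ against the sum of the translated kernel and its reflection, which lies in $Cs^{-3}\mathcal N$. Hence $S\le C(s^{-3}|h|_*+s^n\|h\|)$, and optimising over $s$ gives
\[
S\le C|h|_*^{n/(n+3)}\|h\|^{3/(n+3)}.
\]
Take $\vartheta_0$ close to $2\alpha$ and $n$ large. Then \eqref{eq:two} gives, for some $\vartheta<\min(1,2\alpha+2\eta)$,
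\begin{equation}\label{eq:dual}
\Bigl|\int H(e^b)\rho_\delta(b)\,db\Bigr|\le C\delta|h|_*^{1-\vartheta}\|h\|^\vartheta\le\eps\bigl(|h|_*+q^{-1/2}\|h\|\bigr),
\end{equation}
where $\eps=C\delta q^{\vartheta/2}\to0$.

\emph{Step 4: duality.} For an integrable $\nu$ supported in $(-\infty,b_0+1]$, put
\[
\mathcal K\nu(y)=\frac1{p(y)}\int g(y\mid e^b)\nu(b)\,db .
\]
By Step 1, $\mathcal K\nu\in L^2(p)$ and $\langle h,\mathcal K\nu\rangle=\int H(e^b)\nu(b)\,db$. The right side of \eqref{eq:dual} is the support function of the convex set
\[
\{\eps\mathcal K\nu+h_0:\ \nu\in\mathcal N,\ \|h_0\|\le\eps q^{-1/2}\}.
\]
By the separation theorem, $\mathcal K\rho_\delta$ lies in the closure of this set. So some $\nu\in\eps\mathcal N$ satisfies
\[
\|\mathcal K(\nu-\rho_\delta)\|\le2\eps q^{-1/2}.
\]
This $\nu$ is supported in a fixed compact set and has $|\nu'(b)|\le\eps|b|$, so it satisfies \eqref{eq:mono} for large $q$. Taking $h=1$ shows that $\Delta=\int(\nu-\rho_\delta)$ obeys $|\Delta|\le2\eps q^{-1/2}$. By Lemma~\ref{lem:shift}, $\varphi_q=(\varphi^\delta+\nu)/(1+\Delta)$ belongs to $\Phi_K$ for large $q$ and converges uniformly to $\varphi$.

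For one cluster, the likelihood ratio of $(\beta+\delta e_1,\varphi_q)$ to $(\beta,\varphi)$ is
\[
\frac{1+\mathcal K(\nu-\rho_\delta)}{1+\Delta}.
\]
The chi-squared divergence is therefore $O(\eps^2/q)=o(1/q)$. For $q$ independent clusters, the total variation distance tends to zero. \qed

\end{document}
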